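\documentclass[pra,onecolumn]{revtex4}

\usepackage{amsmath, amssymb, amsthm, amsfonts}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{| #1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{threat}{Threat Model}

\begin{document}
\title{Majority Voting Without Cloning: Hardening Quantum Algorithms Against Byzantine Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard defence against a compromised machine is to run several machines and take a vote. This appears to need copies of the input, which do not exist when the input is an unknown quantum state. Here we show that one copy suffices. Suppose that a fraction $1/2+\gamma$ of a set of black boxes give controlled access to an unknown unitary and its inverse, and that the others are run by an unbounded adversary with quantum memory. We show that any algorithm making $Q$ calls to the unitary can be executed within error $\delta$, on a single copy of its input, using $O(Q/\gamma\delta)$ queries. Within the same error the adversary learns nothing, although the data are never encoded or encrypted. The cost is independent of the dimension and is optimal in $Q$, $\gamma$ and $\delta$ simultaneously. Without the inverse, it becomes exponential in the number of qubits. This gives a quantum form of triple modular redundancy, blind and tamper-proof evaluation of any $n$--qubit unitary by three servers with $O(n/\delta)$ qubits of communication, and a median for noncommuting matrices. Finally, we show how to evaluate a majority, or any monotone formula, of noncommuting classifiers on one test state, with optimal dependence on their error rate.
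\end{abstract}
\maketitle

\section{Introduction}
Much of the robustness of classical computing and machine learning comes from voting. Triple modular redundancy masks a faulty component by running three of them~\cite{vN56}. Bagging and boosting combine many unreliable classifiers into a reliable one~\cite{Bre96,FS97}, and medians protect an estimate from corrupted portions of the data~\cite{Min15}. These methods need no knowledge of how the components work or how they fail. They do, however, begin by handing out the same question to every component.

Wiebe and Kumar~\cite{WK18} asked what becomes of such defences in quantum machine learning, and identified two obstacles. A quantum test vector cannot be copied for each member of an ensemble, and the median is a nonlinear operation. Their rule for an ensemble of classifiers $C_j$ measures the sign of a weighted mean $\sum_j b_jC_j$. They showed that a few corrupted members cannot flip the signs of its eigenvalues if the spectrum is gapped. The eigenvectors can still move. If the honest classifiers equal the Pauli operator $Z$ and a small fraction $\alpha$ are replaced by $X$, then one run mislabels $\ket{0}$ with probability about $\alpha^2/4$, however accurately the mean is measured. The rule also gives no protection from a member that measures or steals the state it is handed.

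Other techniques address parts of this problem. Approximate quantum codes protect a stored state from a corrupted minority~\cite{CGS05}. Multiparty and blind quantum computation protect computations~\cite{BCGHS06,BFK09}, but they proceed gate by gate, so they do not apply to black boxes and their communication grows with the circuit. The quantum majority vote of Buhrman et al.~\cite{BLMMO22} combines several output states, and producing these requires several inputs. Error filtration~\cite{GLMP05,LHPGJ23} treats black boxes on one input, but is designed for stochastic noise. Purifiers~\cite{BJ25} remove the error of a subroutine, given a fixed reflection about the state that it prepares. The quantum OR lemma~\cite{HLM17} combines noncommuting measurements on one copy, but only for the OR rule.

Our aim is to recover the full classical guarantee: if most of the devices are right then the result is right, whatever the others do. We prove this for arbitrary unitary black boxes and a single copy of the input (Theorem~\ref{thm:main}), and we determine its cost up to a constant factor (Theorem~\ref{thm:lower}). To our knowledge, no such procedure with dimension-independent cost was known even for three devices. The quantum vote also has a property that the classical vote lacks, which is that the outvoted devices do not learn the input. We then turn to ensembles whose members differ from one another, and remove both the gap assumption and the error floor described above (Theorem~\ref{thm:ensemble}).

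Our tools come from quantum query complexity. We use monotone span programs~\cite{RS08,Rei09} and run them by the catalytic method of Belovs and Yolcu~\cite{BY23}, which was developed into the theory of transducers in~\cite{BJY24} and applied to span programs in~\cite{Cor25}. Those works assume a fixed unitary oracle. Our main observation is that a monotone witness has no amplitude on the corrupted devices, so the analysis survives when these are replaced by an arbitrary adversary. The effect is related to interaction-free measurement~\cite{EV93,KWHZK95}. To obtain optimal bounds we add an efficient scheme for weighted majorities and a two-sided estimate that squares the usual error.

\section{Adversarial Quantum Ensembles}
We call a Hermitian unitary a reflection. A two-class quantum classifier is a reflection whose eigenvalue $\pm1$ gives the class~\cite{WK18}. A QRAM that adds a stored string to its output register modulo $2$ is also a reflection. More generally, controlled access to a unitary $U$ and its inverse is equivalent to controlled access to the reflection
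\begin{equation}
\widehat U=\ketbra{1}{0}\otimes U+\ketbra{0}{1}\otimes U^\dagger,\label{eq:hat}
\end{equation}
and $\|\widehat U-\widehat V\|=\|U-V\|$. We therefore take all honest devices to be reflections on a data space $\cH$.

\begin{threat}\label{threat:1}
The user has $M$ devices and an address register with basis $\ket{0},\ldots,\ket{M}$, where $0$ addresses no device. A set $G\subseteq\{1,\ldots,M\}$ of devices is honest, and device $j\in G$ applies a reflection $C_j$. The set $G$ is fixed before the run and is unknown to the user. A computationally unbounded adversary controls the other devices and holds a register $\cE$ of any dimension, which may be entangled with the input. The $t^{\rm th}$ query applies
\begin{equation}
O_t=\ketbra{0}{0}\otimes\openone\otimes A_t+\sum_{j\in G}\ketbra{j}{j}\otimes C_j\otimes A_t+\sum_{j\notin G,\,j\ge1}\ketbra{j}{j}\otimes A_{t,j},\label{eq:query}
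\end{equation}
where the adversary chooses the unitaries $A_t$ on $\cE$ and $A_{t,j}$ on $\cH\otimes\cE$.
\end{threat}

The programmable oracle of~\cite{WK18} is the case where $\cE$ is trivial and each $A_{t,j}$ is a fixed reflection. Here the corrupted devices may also collude, measure the data, keep it, and change their behaviour over time. Any reference system that purifies the input is counted as part of $\cE$. The model covers devices that are held by separate servers, as the following lemma shows.

\begin{lemma}\label{lem:network}
Let $\cH$ consist of $n$ qubits and let each device be held by a server. There is a round of communication, with $n+1$ qubits sent to and from each server, whose effect has the form~\eqref{eq:query} for every strategy of the corrupted servers. Here $A_t$ is their action on an all-zero message.
\end{lemma}
\begin{proof}
For each $j$ the user takes a flag qubit and an $n$--qubit register, all set to zero. Conditioned on the address being $j$, she flips the flag and swaps the register with her data. She sends both to server $j$, which applies $C_j$ controlled on the flag if it is honest. When they return she repeats the conditional flip and swap, and never touches them again. The message registers of the honest servers are now back at zero. Count those of the corrupted servers as part of $\cE$, and purify their joint strategy to a unitary $A_t$ on $\cE$. The round is then unitary and preserves the address. If the address is $0$ or lies in $G$, then the only operation on $\cE$ is $A_t$.
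\end{proof}

We ask for correctness and privacy in a single definition.

\begin{definition}\label{def:error}
A circuit implements a unitary $\cA$ with error $\delta$ if the following holds for every adversary and every joint state $\rho$ of the input and $\cE$. After the workspace is discarded, the joint state of the output and $\cE$ is within trace distance $\delta$ of $(\cA\otimes A)\rho(\cA\otimes A)^\dagger$, where $A$ is the time-ordered product of the $A_t$.
\end{definition}

Thus the user obtains the right output, including its entanglement with other systems. The adversary obtains only what it could have produced by running its attack on blank messages. Algorithms that contain measurements are covered by deferring them to the end.

\section{Voting Without Copies}
It is natural to try to locate the corrupted devices first. This is too expensive, because a device may misbehave on just one of $d$ basis states, and detecting that takes $\Omega(\sqrt d)$ queries~\cite{BBBV97}.

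A better guide is a network of relays~\cite{MS56} that conducts when most of its switches are closed. If the honest switches are all closed, there is no voltage across the network and a current can flow through them alone. If they are all open, they block every current. In either case the network has a steady state in which no power reaches a faulty switch. The following definition is the analogue of such a network for amplitudes. In the language of~\cite{BJY24} it is a transducer with a restriction on the support of its catalyst.

\begin{definition}\label{def:scheme}
A voting scheme consists of a Hilbert space $\cL=\cL_0\oplus\cL_1\oplus\cdots\oplus\cL_M$ and a unitary $R$ on $\mathbb{C}\ket{\emptyset}\oplus\cL$. For $y=\pm1$, let $D_y$ act as the identity on $\cL_0$ and as multiplication by $y$ on $\cL_1,\ldots,\cL_M$. A set $S$ of devices is a $y$--quorum of cost $W$ if there is a vector $v\in\cL_0\oplus\bigoplus_{j\in S}\cL_j$, called a witness, such that $\|v\|^2\le W$ and
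\begin{equation}
R\left(\ket{\emptyset}+D_yv\right)=y\ket{\emptyset}+v.\label{eq:witness}
\end{equation}
\end{definition}

The witness may depend on $S$, but $R$ may not. Monotone span programs supply such schemes. The costs in the next lemma are known witness sizes~\cite{RS08,Rei09}, and we include the short proof to fix the form that we need.

\begin{lemma}\label{lem:span}
Let $\cF_+$ and $\cF_-$ be families of sets of devices such that each set in $\cF_+$ meets each set in $\cF_-$. There is a voting scheme in which every set in $\cF_y$ is a $y$--quorum of finite cost $W$. Moreover,
\begin{enumerate}
\item if $M=3$ and both families consist of all pairs, then we can take $W=2$;
\item if $\cF_+$ and $\cF_-$ are the sets of variables that can force a monotone AND--OR formula with $L$ leaves to be true and false respectively, then we can take $W=\sqrt L$.
\end{enumerate}
\end{lemma}
\begin{proof}
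Take $\cL_0=0$. It suffices to find $a(S)\in\bigoplus_{j\in S}\cL_j$ for $S\in\cF_+$ and $c(S')\in\bigoplus_{j\in S'}\cL_j$ for $S'\in\cF_-$ with $\braket{a(S)}{c(S')}=1$ for all $S,S'$. Indeed, let $R$ fix the span of the vectors $\ket{\emptyset}+a(S)$ and negate its orthogonal complement. The complement contains every $\ket{\emptyset}-c(S')$, so $a(S)$ and $c(S')$ satisfy~\eqref{eq:witness} for $y=1$ and $y=-1$ respectively.

In general, give $\cL_j$ the basis $\{\ket{j,S}:S\in\cF_+\}$ and set $a(S)=\sum_{j\in S}\ket{j,S}$ and $c(S')=\sum_{S\in\cF_+}\ket{\min(S\cap S'),S}$.

For three devices let $\cL_j=\mathbb{C}\ket{j}$ and $\zeta=e^{i\pi/3}$. For the pair $\{j,j+1\}$, with indices modulo $3$, take $a=\ket{j}+\zeta\ket{j+1}$ and $c=\zeta\ket{j}+\ket{j+1}$. The possible inner products are $1$, $\bar\zeta\zeta$ and $\zeta+\bar\zeta$, all of which equal $1$.

For a formula, use one basis vector for each leaf, placed in the space $\cL_j$ of its variable. For a single leaf, $a$ and $c$ both equal this vector. For the OR of subformulas with $L_1$ and $L_2$ leaves, let $\lambda_i=(L_i/L)^{1/4}$. Set $a=a_i/\lambda_i$, where $i$ is a subformula that $S$ makes true, and $c=\lambda_1c_1+\lambda_2c_2$. By induction the inner product is $1$ and both squared norms are at most $\sqrt L$. For AND, exchange the roles of $a$ and $c$.
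\end{proof}

For large ensembles we want a cost that does not grow with $M$. Following~\cite{WK18}, we give the devices weights $b_j\ge0$ that sum to $1$, and assume that $\ket{\beta}=\sum_j\sqrt{b_j}\ket{j}$ can be prepared. The purifier of Belovs and Jeffery~\cite{BJ25} is a quantum walk on a line. We walk instead on a tree whose edges are labelled by devices, which allows both witnesses to avoid the corrupted ones.

\begin{lemma}\label{lem:tree}
There is a voting scheme, depending only on the weights, such that for every $\gamma>0$ each set $S$ with $\sum_{j\in S}b_j\ge1/2+\gamma$ is both a $(+1)$--quorum and a $(-1)$--quorum of cost $3/(2\gamma)$.
\end{lemma}
\begin{proof}
Let $\cL$ have the orthonormal basis $\ket{w}\ket{{\uparrow}},\ket{w}\ket{{\downarrow}}$, where $w$ ranges over the nonempty finite strings of devices. Identify $\ket{\emptyset}$ with $\ket{w}\ket{{\downarrow}}$ for the empty string $w$. Let $\cL_0$ be spanned by the vectors $\ket{w}(\ket{{\downarrow}}+\ket{{\uparrow}})$ with $w$ nonempty. Let $\cL_j$ be spanned by the vectors $\ket{w}(\ket{{\downarrow}}-\ket{{\uparrow}})$ with $w$ ending in $j$. For every string $w$, including the empty one, define
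\begin{equation}
\ket{s_w}=\ket{w}\ket{{\downarrow}}+\sqrt2\,\ket{w}\ket{\beta}\ket{{\uparrow}}.
\end{equation}
These vectors are orthogonal and have squared norm $3$. Let $R=R'Z_0$, where $R'=\openone-\frac23\sum_w\ketbra{s_w}{s_w}$ and $Z_0$ negates $\cL_0$ and fixes its complement.

Let $q=\sum_{j\in S}b_j$, $g=\sum_{j\in S}\sqrt{b_j}\ket{j}$ and $h=\ket{\beta}-g$. Then $\braket{\beta}{g}=\|g\|^2=q$ and $\|h\|^2=1-q$. For $y=1$ take
\begin{equation}
v_+=\sum_{\ell\ge1}\left(\frac{g}{\sqrt2\,q}\right)^{\otimes\ell}\left(\ket{{\downarrow}}-\ket{{\uparrow}}\right),\qquad \|v_+\|^2=2\sum_{\ell\ge1}(2q)^{-\ell}=\frac{2}{2q-1}\le\frac1\gamma.
\end{equation}
This vector lies in $\bigoplus_{j\in S}\cL_j$. If $c_w$ is the coefficient of $\ket{w}\ket{{\downarrow}}$ in $\ket{\emptyset}+v_+$, then the inner product of $\ket{s_w}$ with $\ket{\emptyset}+v_+$ is $c_w-c_w\braket{\beta}{g}/q=0$. Thus both $Z_0$ and $R'$ fix $\ket{\emptyset}+v_+$, which is~\eqref{eq:witness}.

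For $y=-1$ consider the following combination of the vectors $\ket{s_w}$:
\begin{align}
\nu&=\sum_{\ell\ge0}(\sqrt2h)^{\otimes\ell}\left(\ket{{\downarrow}}+\sqrt2\ket{\beta}\ket{{\uparrow}}\right)\nonumber\\
&=\ket{\emptyset}+\sum_{\ell\ge1}(\sqrt2h)^{\otimes\ell}\left(\ket{{\downarrow}}+\ket{{\uparrow}}\right)+\sum_{\ell\ge0}(\sqrt2h)^{\otimes\ell}\otimes\sqrt2\,g\,\ket{{\uparrow}}.
\end{align}
Its squared norm is $3\sum_{\ell\ge0}(2-2q)^\ell=3/(2q-1)\le3/(2\gamma)$. Put $v_-=\ket{\emptyset}-\nu$. The second line shows that $v_-\in\cL_0\oplus\bigoplus_{j\in S}\cL_j$ and that $\|v_-\|\le\|\nu\|$. Since $Z_0D_{-1}=-\openone$ on $\cL$, we have $R(\ket{\emptyset}+D_{-1}v_-)=R'\nu=-\nu=-\ket{\emptyset}+v_-$.
\end{proof}

The user cannot prepare a witness, since she does not know whom to trust. As in~\cite{BY23}, she spreads the input over $T$ time slots, so that the missing witness is only a small part of the state. Her control register has the state space $\mathbb{C}^T\oplus\cL$, and the protocol is as follows.
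\begin{enumerate}
\item Prepare the control register in the state $\ket{u}=T^{-1/2}\sum_{t=1}^T\ket{t}\in\mathbb{C}^T$.
\item Repeat steps 3 and 4 for $t=1,\ldots,T$.
\item Compute an address, which is $j$ on $\cL_j$ and $0$ on $\mathbb{C}^T$. Apply the query $O_t$ to the data and uncompute the address.
\item Apply $R_t$, which acts as $R$ on $\mathbb{C}\ket{t}\oplus\cL$, with $\ket{t}$ in place of $\ket{\emptyset}$, and fixes the other slots.
\end{enumerate}
For three devices, $R$ is a single $4\times4$ matrix. For the tree, only strings of length at most $T$ are ever reached, and $R'$ acts within the planes spanned by $\ket{w}\ket{{\downarrow}}$ and $\ket{w}\ket{\beta}\ket{{\uparrow}}$. A round therefore takes $O(1)$ controlled uses of the circuit for $\ket{\beta}$ or its inverse, and ${\rm poly}(T,\log M)$ other gates. The infinite tree appears only in the analysis.

Let $\cS$ be the unitary on the control, data and adversary registers that is enacted by steps 2--4, and let $A=A_T\cdots A_1$. We say that a unit vector $\xi\in\cH\otimes\cE$ is \emph{$(y,\epsilon)$--endorsed} if there is a $y$--quorum $S\subseteq G$ of cost $W$ such that $\|(C_j-y)\xi\|\le\epsilon$ for all $j\in S$.

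\begin{lemma}\label{lem:key}
Let $\xi$ be $(y,\epsilon)$--endorsed, let $\xi'$ be $(y',\epsilon)$--endorsed and let $\Delta=(2+\epsilon T)\sqrt{W/T}$. Then for every adversary
\begin{align}
\left\|\cS(u\otimes\xi)-y\,u\otimes A\xi\right\|&\le\Delta,\label{eq:one}\\
\left|\bra{u\otimes A\xi'}\cS\ket{u\otimes\xi}-y\braket{\xi'}{\xi}\right|&\le\Delta^2.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Let $S$ be the quorum that endorses $\xi$, let $v$ be its witness and let $v_j$ be the component of $v$ in $\cL_j$. Put $\omega=\sqrt{W/T}$ and $\xi_t=A_t\cdots A_1\xi$. Define
\begin{align}
P_t&=\frac{1}{\sqrt T}\Big(y\sum_{\tau\le t}\ket{\tau}+\sum_{\tau>t}\ket{\tau}\Big)\otimes\xi_t,\qquad V_t=\frac{1}{\sqrt T}\,v\otimes\xi_t &&(0\le t\le T),\nonumber\\
\Psi_t&=\frac{1}{\sqrt T}\Big(y\sum_{\tau<t}\ket{\tau}+\sum_{\tau\ge t}\ket{\tau}+D_yv\Big)\otimes\xi_t &&(1\le t\le T),
\end{align}
and $\Psi_0=P_0+V_0$. By~\eqref{eq:witness}, $R_t\Psi_t=P_t+V_t$ for $t\ge1$.

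The only addresses that occur in $P_{t-1}+V_{t-1}$ are $0$ and elements of $S$, so none of the operators $A_{t,j}$ acts on this vector. Step 3 therefore maps it to $\Psi_t+e_t$, where
\begin{equation}
e_t=\frac{1}{\sqrt T}\sum_{j\in S}v_j\otimes(C_j-y)\xi_t.
\end{equation}
The $v_j$ are orthogonal, and the $A_\tau$ commute with the $C_j$ because they act on different registers. Hence $\|e_t\|\le\epsilon\omega$.

Let $K_t$ be the part of $\cS$ that follows the $t^{\rm th}$ execution of step 3, and let $K_0=\cS$. We have shown that $K_{t-1}\Psi_{t-1}=K_t\Psi_t+K_te_t$ and that $K_T\Psi_T=P_T+V_T$. Thus for $0\le t\le T$
\begin{equation}
K_t\Psi_t=P_T+V_T+\sum_{\tau>t}K_\tau e_\tau.\label{eq:tail}
\end{equation}
Taking $t=0$ gives
\begin{equation}
\cS P_0-P_T=V_T-K_0V_0+\sum_{\tau=1}^TK_\tau e_\tau.\label{eq:defect}
\end{equation}
The right side has norm at most $2\omega+\epsilon T\omega=\Delta$. Since $P_0=u\otimes\xi$ and $P_T=y\,u\otimes A\xi$, this proves~\eqref{eq:one}.

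Now let primes denote the same vectors built from $\xi'$, and let $\Pi$ project the control register onto $\cL$. By~\eqref{eq:tail}, $K_t^\dagger P_T'$ is within $\omega+\epsilon T\omega$ of $\Psi_t'$. Also $\|\Pi\Psi'_t\|\le\omega$. It follows that $\|\Pi K_t^\dagger P'_T\|\le\Delta$ for all $t$. The vectors $V_0$ and $e_\tau$ lie in the range of $\Pi$, and $P_T'$ is orthogonal to $V_T$. Taking the inner product of~\eqref{eq:defect} with $P_T'$ therefore yields
\begin{equation}
\left|\braket{P_T'}{\cS P_0-P_T}\right|\le\Delta\Big(\|V_0\|+\sum_\tau\|e_\tau\|\Big)\le\Delta^2.
\end{equation}
This is~\eqref{eq:two}, because $P_T'=y'\,u\otimes A\xi'$.
\end{proof}

\section{Robust and Private Oracle Algorithms}
We can now harden any algorithm that uses an oracle, whether that oracle holds training data, a trained model or a Hamiltonian. The honest replicas only need to agree approximately.

\begin{theorem}\label{thm:main}
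Let $\cA(C)$ be a unitary circuit that makes $Q$ calls, possibly controlled, to a reflection $C$. In Threat Model~\ref{threat:1}, assume that $\|C_j-C\|\le\epsilon$ for all $j\in G$, and that $G$ is both a $(+1)$--quorum and a $(-1)$--quorum of cost $W$ in some voting scheme. For every integer $T\ge1$ there is a circuit, depending only on $\cA(\cdot)$, $T$ and the scheme, that makes $QT$ queries and implements $\cA(C)$ with error at most
\begin{equation}
\frac{4W(2+Q\epsilon T)^2}{T}.
\end{equation}
In particular, if devices of total weight at least $1/2+\gamma$ are honest and apply $C$, then $Q\lceil24/(\gamma\delta)\rceil$ queries suffice for error $\delta$.
\end{theorem}
\begin{proof}
We take one vote on the whole algorithm. Let $\Gamma$ and $\Gamma_j$ be the reflections obtained from $\cA(C)$ and $\cA(C_j)$ through~\eqref{eq:hat}, so that $\|\Gamma_j-\Gamma\|\le Q\epsilon$ for $j\in G$. Since $C_j$ is its own inverse, $\Gamma_j$ can be applied with $Q$ calls to $C_j$, with the extra qubit selecting the forward or the reversed gates between the calls.

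Given an address $j$, run this circuit with every call addressed to $j$. A call that is controlled off is addressed to $0$, and all the gates are switched off when $j=0$. The resulting operation again has the form~\eqref{eq:query}, on a larger data space, with $\Gamma_j$ in place of $C_j$ and a product of $Q$ consecutive operators $A_t$ in place of $A_t$. Use it as the query in the protocol above. This takes $QT$ of the original queries.

Every unit eigenvector of $\Gamma\otimes\openone_\cE$ with eigenvalue $y$ is $(y,Q\epsilon)$--endorsed. Let $B=\bra{u}\cS\ket{u}$, which is a contraction on the data and $\cE$, and let $\Delta=(2+Q\epsilon T)\sqrt{W/T}$. Write $A^\dagger B-\Gamma$ as a $2\times2$ block matrix with respect to the two eigenspaces. By~\eqref{eq:two} each block has norm at most $\Delta^2$, and so $\|B-\Gamma\otimes A\|\le2\Delta^2$. For every state $\rho$ this gives
\begin{equation}
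\left\|B\rho B^\dagger-(\Gamma\otimes A)\rho(\Gamma\otimes A)^\dagger\right\|_1\le4\Delta^2.
\end{equation}
Discarding the control register leaves the state $B\rho B^\dagger+\sigma$, where $\sigma\ge0$ and ${\rm Tr}\,\sigma=1-{\rm Tr}\,B\rho B^\dagger\le4\Delta^2$. Its trace distance from the ideal state is thus at most $4\Delta^2$. If the extra qubit starts in $\ket{0}$ and is discarded at the end, then $\Gamma$ enacts $\cA(C)$. The last claim follows from Lemma~\ref{lem:tree}.
\end{proof}

For fixed $\gamma$ and $\delta$ the overhead is a constant factor, so even quadratic speedups are preserved. For example, Grover search over three replicas of a QRAM of size $N$ still takes $O(\sqrt N)$ queries when one replica measures everything it receives, and that replica does not learn what is being searched for. The theorem also lets a user with a small quantum computer evaluate a large model that is hosted elsewhere.

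\begin{corollary}\label{cor:servers}
Let three servers each have controlled access to an $n$--qubit unitary $U$ and its inverse, and let at most one of them be malicious. A user who knows nothing about $U$ can implement it with error $\delta\in(0,1]$ using $O(n/\delta)$ qubits of communication, with no prior entanglement or shared keys.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $C=\widehat U$, $Q=1$, $\epsilon=0$, $T=\lceil32/\delta\rceil$ and the scheme of cost $2$ from Lemma~\ref{lem:span}. Realize the queries by Lemma~\ref{lem:network}.
\end{proof}

The protocol never aborts, and its communication does not depend on the number of gates in $U$. The case $\epsilon>0$ supplies a median for matrices.

\begin{corollary}\label{cor:median}
Let honest devices of total weight at least $1/2+\gamma$ apply $e^{\pm iH_j}$, where $H$ and the $H_j$ are Hermitian and $\|H_j-H\|\le\epsilon$. Any circuit that makes $Q\le1/\epsilon$ controlled calls to $e^{\pm iH}$ can be implemented with error at most $108\,Q\epsilon/\gamma$ using at most $1/\epsilon$ queries.
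\end{corollary}
\begin{proof}
We have $\|e^{iH_j}-e^{iH}\|\le\epsilon$. Apply Theorem~\ref{thm:main} with $W=3/(2\gamma)$ and $T=\lfloor1/(Q\epsilon)\rfloor\ge1/(2Q\epsilon)$.
\end{proof}

For instance, the $H_j$ may be covariance matrices from different data sources, some of them poisoned, and the circuit may be the phase estimation used in quantum principal component analysis~\cite{LMR14}. A user who was told the name of an honest source would get the error bound $Q\epsilon$. Not knowing one costs a factor $O(1/\gamma)$, much as for the classical geometric median~\cite{Min15}. Unlike the bounds for the entrywise median in~\cite{WK18}, which concern the poisoning of individual vectors, neither the error nor the query count involves the sparsity of the matrices.

The next theorem shows that the honest majority, the query count and the access to inverses are all necessary. Its proof is given in the appendix.

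\begin{theorem}\label{thm:lower}
The following hold even if each corrupted device applies a fixed unitary and has no memory.
\begin{enumerate}
\item If two disjoint sets are both allowed as the honest set, then no circuit implements an unknown reflection with error below $1/2$.
\item Let $Q\ge1$, $0<\gamma\le1/6$ and $0<\delta\le1/20$. There are a number $M$ of equally weighted devices and a circuit $\cA(C)$ with $Q$ calls such that implementing $\cA(C)$ with error $\delta$, whenever a fraction at least $1/2+\gamma$ of the devices apply $C$, requires $\Omega(Q/\gamma\delta)$ queries.
\item Let two of three devices apply an unknown unitary $U$ on $\mathbb{C}^{d+1}$, with no access to $U^\dagger$. Implementing $U$ with error $\delta$ requires at least $(1/6-\delta)\sqrt d$ queries.
\end{enumerate}
\end{theorem}

Part 1, Lemma~\ref{lem:span} and Theorem~\ref{thm:main} together settle the question for arbitrary patterns of trust. Hardening to arbitrarily small error is possible if and only if every two allowed honest sets intersect. This is the $Q^2$ condition familiar from classical multiparty computation~\cite{HM00}.

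These results come with several limitations.
\begin{enumerate}
\item The honest devices must act coherently and keep no record of their queries, and the user's own gates are taken to be perfect.
\item The corrupted set is fixed. Faults that strike every device at random times are not covered, and such faults can destroy the Grover speedup~\cite{RSch08}.
\item The error, and with it the bound on leakage, falls only as the inverse of the number of queries. Part 2 of Theorem~\ref{thm:lower} shows that this rate cannot be improved for black boxes. Gate-by-gate protocols reach exponentially small error~\cite{BCGHS06}.
\end{enumerate}

\section{Bagging and Boosting on a Single Test Vector}
The members of a bagged or boosted ensemble are not close to any common operator. They are trained on different data, they need not commute, and the members that are right change from one test vector to the next. All that training provides is that most of them are right on a typical test vector. The corresponding threat is described below.

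\begin{threat}\label{threat:2}
The devices of Threat Model~\ref{threat:1} are classifiers, and the user holds one copy of a possibly mixed test state with label $y=\pm1$. There is a set $S\subseteq G$, which may depend on the test state, such that measuring any one $C_j$ with $j\in S$ would return $y$ with probability at least $1-p$. Nothing is assumed about the other classifiers. The adversary wishes to change the label or to learn about the test state.
\end{threat}

The classifiers cannot simply be measured in turn, because the first wrong one may ruin the state. Lemma~\ref{lem:key} avoids this, since it refers only to the members of the quorum.

\begin{theorem}\label{thm:ensemble}
For every voting scheme and every $T\ge1$ there is a measurement that uses one copy of the test state and $T$ queries, and has the following property. In Threat Model~\ref{threat:2}, if $S$ is a $y$--quorum of cost $W$ then the outcome is $y$ except with probability at most
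\begin{equation}
\eta=4W\left(\frac1T+pT\right).
\end{equation}
The final state of the data and $\cE$ is within trace distance $\sqrt\eta$ of the state obtained by applying $A$ alone. For $p>0$ and $T=\lceil p^{-1/2}\rceil$ we have $\eta\le12W\sqrt p$. This bound is $18\sqrt p/\gamma$ for a weighted majority with margin $\gamma$, and $12\sqrt{Lp}$ for a monotone formula with $L$ leaves.
\end{theorem}
\begin{proof}
Add a state $\ket{{\rm idle}}$ to the control register, which has address $0$ and is fixed by every $R_t$. Run the protocol starting from $(\ket{{\rm idle}}+\ket{u})/\sqrt2$. Then measure the control register in a basis that contains the two vectors $(\ket{{\rm idle}}\pm\ket{u})/\sqrt2$ and report the sign, with any other outcome counted as an error.

Let $\xi$ be the purified initial state of the data and $\cE$. For $j\in S$ we have $\|(C_j-y)\xi\|^2\le4p$, so $\xi$ is $(y,2\sqrt p)$--endorsed. By~\eqref{eq:one}, the state before the measurement is within $\Delta/\sqrt2$ in norm of $(\ket{{\rm idle}}+y\ket{u})/\sqrt2\otimes A\xi$, where
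\begin{equation}
\frac{\Delta^2}{2}=\frac{2W(1+\sqrt p\,T)^2}{T}\le\eta.
\end{equation}
This proves the first two claims. The rest follows from $p^{-1/2}\le T\le2p^{-1/2}$ and Lemmas~\ref{lem:span} and~\ref{lem:tree}.
\end{proof}

When $p=0$, the error of the majority vote is at most $6/(\gamma T)$. It tends to zero for every corrupted fraction below $1/2$, with no spectral gap and no dependence on the size of the ensemble. For the OR of $M$ measurements the theorem is useful when $Mp\ll1$, which is the condition on false positives in the quantum OR lemma~\cite{HLM17}. It thus gives an analogue of that lemma for every monotone formula.

With a separate copy for each classifier, a majority of three would err with probability at most $2p$. The square root in Theorem~\ref{thm:ensemble} is the unavoidable price of having one copy, even when the classifiers are completely known.

\begin{theorem}\label{thm:sqrt}
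Let $M$ be even and $p\le2/M$. There are $M$ classifiers for which every single-copy measurement errs with probability at least $\sqrt{Mp/8}$ on some test state that is allowed by Threat Model~\ref{threat:2} for the OR rule. For the majority of three classifiers the same holds with the bound $\sqrt p/2$, for every $p\le1$.
\end{theorem}
\begin{proof}
Let $a=\sqrt{Mp/2}$ and take orthonormal vectors $\ket{{\rm yes}},\ket{{\rm no}},\ket{1},\ldots,\ket{M/2}$. For each of the $M$ states $\psi_{i,\pm}=\sqrt{1-a}\,\ket{{\rm yes}}\pm\sqrt a\,\ket{i}$, include the classifier $2\ketbra{\psi_{i,\pm}}{\psi_{i,\pm}}-\openone$. Each of these states is accepted with certainty by one classifier, and so has label $+1$. The state
\begin{equation}
\sigma=(1-a)\ketbra{{\rm no}}{{\rm no}}+\frac{2a}{M}\sum_i\ketbra{i}{i}
\end{equation}
is accepted by each classifier with probability $2a^2/M=p$, and so has label $-1$. The uniform mixture of the $\psi_{i,\pm}$ is $\sigma$ with $\ket{{\rm no}}$ replaced by $\ket{{\rm yes}}$, and its trace distance from $\sigma$ is $1-a$. Every measurement therefore errs with probability at least $a/2=\sqrt{Mp/8}$ on $\sigma$ or on some $\psi_{i,\pm}$. For the majority, take $M=2$ and add a third classifier that always accepts.
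\end{proof}

\section{Conclusion}
We have shown that the impossibility of cloning does not prevent majority voting. An honest majority of reversible black boxes can stand in for a trusted one in any quantum algorithm, and the overhead $\Theta(1/\gamma\delta)$ is the best possible. The same construction gives bagging on a single test vector and a median of noncommuting matrices, which addresses both of the obstacles raised in~\cite{WK18}. Security and privacy here have a common cause: the computation stays close to one in which the corrupted devices are never addressed.

Several questions remain open. We assumed controlled access to the honest devices, and we do not know whether this is necessary. For general patterns of trust we have decided when hardening is possible, but not its optimal cost. Our method also needs an honest quorum, so it does not give the secure clustering against a dishonest majority that was sought in~\cite{WK18}. Finally, our lower bound concerns black boxes. It would be interesting to know whether servers that hold a description of an arbitrary $n$--qubit unitary can reach exponentially small error with communication polynomial in $n$.

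\appendix
\section{Proof of Theorem~\ref{thm:lower}}
Throughout, $K$ denotes the number of queries made by the hardened circuit, which we may take to be unitary until its workspace is discarded. The register $\cE$ serves only as a passive reference.

\begin{proof}[Proof of part 1]
Let the devices in the first set apply the Pauli operator $Z$ and let all the others apply $X$. On input $\ket{0}$, the same output state must be within trace distance $\delta$ of both $\ket{0}$ and $\ket{1}$. Hence $\delta\ge1/2$.
\end{proof}

For part 2 we use a variant of the polynomial method~\cite{BBCMW01}, together with two known results. Bernstein's inequality states that a trigonometric polynomial $f$ of degree at most $m$ obeys $\sup|f'|\le m\sup|f|$. Paturi's theorem~\cite{Pat92} implies that, for an absolute constant $c>0$, any real polynomial within $1/3$ of the majority function ${\rm MAJ}$ on all of $\{0,1\}^M$ has degree at least $cM$. The idea is that when the devices differ only by a small angle, the output is essentially a polynomial whose degree is far below $K$.

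\begin{proof}[Proof of part 2]
Let $M\ge3$ be the largest odd integer that is at most $1/(2\gamma)$. Then $M\in\Omega(1/\gamma)$, and every majority of the devices has weight at least $1/2+\gamma$. Let $C_\theta=\cos\theta\,Z+\sin\theta\,X$ and $\cA(C)=(CZ)^Q$. The state $\cA(C_\theta)\ket{0}$ equals $\cos(Q\theta)\ket{0}+\sin(Q\theta)\ket{1}$, in which $X$ has expectation $\sin(2Q\theta)$.

Let $F(\theta_1,\ldots,\theta_M)$ be the expectation of $X$ in the output of the hardened circuit, when the input is $\ket{0}$ and device $j$ applies $C_{\theta_j}$. For $x\in\{0,1\}^M$ define
\begin{equation}
r_x(\theta)=F(x_1\theta,\ldots,x_M\theta)-{\rm MAJ}(x)\sin(2Q\theta).
\end{equation}
A majority of the devices apply $C_\theta$ if ${\rm MAJ}(x)=1$, and a majority apply $C_0$ otherwise. Hence $|r_x(\theta)|\le2\delta$ for all $x$ and $\theta$.

The first term of $r_x$ is a trigonometric polynomial in $\theta$ of degree at most $2K$. If $K<Q$, then for $x=(1,\ldots,1)$ the function $r_x$ would have a Fourier coefficient of modulus $1/2>2\delta$, which is impossible. So $K\ge Q$ and each $r_x$ has degree at most $2K$. Bernstein's inequality then bounds its $\ell^{\rm th}$ derivative by $2\delta(2K)^\ell$.

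Fix $\theta=10\delta/Q$ and $k=\lceil2eK\theta\rceil\ge1$. Take the Taylor polynomials of order $k$ about zero of $F(x_1\theta,\ldots,x_M\theta)$ and of $\sin(2Q\theta)$, and call their values at this $\theta$ respectively $P(x)$ and $s$. The coefficient of $\theta^\ell$ in the first expansion is homogeneous of degree $\ell$ in $x$, so $P$ is a polynomial of degree at most $k$. Taylor's theorem applied to $r_x$ gives
\begin{equation}
|P(x)-s\,{\rm MAJ}(x)|\le2\delta+2\delta\frac{(2K\theta)^{k+1}}{(k+1)!}\le2\delta+2\delta\left(\frac{2eK\theta}{k+1}\right)^{k+1}\le4\delta.
\end{equation}
Since $z=2Q\theta=20\delta\le1$, the alternating series for the sine gives $s\ge z-z^3/6\ge50\delta/3$. Therefore $P/s$ is within $0.24$ of ${\rm MAJ}$ on $\{0,1\}^M$, and $k\ge cM$ by Paturi's theorem.

We also have $k\ge2$. Indeed, ${\rm MAJ}$ restricts to the AND of two bits, and an affine function $f$ cannot approximate AND with error below $1/4$ because $f(1,1)-f(1,0)-f(0,1)+f(0,0)=0$. It follows that
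\begin{equation}
\frac{20eK\delta}{Q}=2eK\theta\ge k-1\ge\frac k2\ge\frac{cM}{2},
\end{equation}
and so $K\in\Omega(Q/\gamma\delta)$.
\end{proof}

For part 3 the point is that, without inverses, amplitudes contain no negative powers of the eigenvalues of the devices.

\begin{proof}[Proof of part 3]
Use the basis $\ket{0},\ldots,\ket{d}$. For $x\in\{1,\ldots,d\}$ and a triple $\vec z$ of complex numbers of modulus $1$, let device $j$ apply $\openone+(z_j-1)\ketbra{x}{x}$. For $a\in\{0,x\}$, run the circuit on input $\ket{a}$ and project the output onto $\ket{a}$. Let $g_a(\vec z)$ be the resulting workspace vector, which has norm at most $1$.

We choose $x$ by the hybrid argument of~\cite{BBBV97}. Run the circuit on input $\ket{0}$ with all the devices equal to the identity, and let $m_{t,x}$ be the probability that the queried register holds $x$ at query $t$. Some $x\ge1$ has $\sum_tm_{t,x}\le K/d$. For this $x$ and every $\vec z$,
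\begin{equation}
\|g_0(\vec z)-g_0(1,1,1)\|\le2\sum_t\sqrt{m_{t,x}}\le\frac{2K}{\sqrt d}.
\end{equation}

Suppose that two entries of $\vec z$ equal $z$. The channel $\Lambda$ enacted by the circuit is then within $2\delta$, in the diamond norm, of a unitary channel that maps $\ketbra{x}{0}$ to $z\ketbra{x}{0}$. Since $\bra{x}\Lambda(\ketbra{x}{0})\ket{0}=\braket{g_0(\vec z)}{g_x(\vec z)}$, the function $f(\vec z)=\braket{g_0(1,1,1)}{g_x(\vec z)}$ obeys
\begin{equation}
|f(\vec z)-z|\le\kappa:=2\delta+\frac{2K}{\sqrt d}.
\end{equation}

Now $f$ is an ordinary polynomial in $z_1,z_2,z_3$. Let $c_j$ be the coefficient of the monomial $z_j$. The function $f(z,z,w)-z$ is bounded by $\kappa$ on the torus $|z|=|w|=1$, and hence so are its Fourier coefficients. The coefficient of $w$ is $c_3$, and the coefficient of $z$ is $c_1+c_2-1$. Permuting the devices shows in the same way that $|c_1|\le\kappa$ and $|c_2|\le\kappa$. Thus $1\le3\kappa$, which rearranges to $K\ge(1/6-\delta)\sqrt d$.
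\end{proof}

\end{document}
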